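# Channel Estimation via Permuted DFT Beams for Hybrid MIMO Systems: A Cut-Set Law and Sharp Thresholds for Off-Grid Paths in the Large-Array, High-SNR Limit

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how many off-grid paths a hybrid multiple-input multiple-output (MIMO) system can estimate by open-loop training, and how much is gained by randomly permuting its discrete Fourier transform (DFT) beams. A uniform linear array is used at one or both ends of the link. The number of paths is λ times the number of channel coefficients, the angles are i.i.d. with a bounded density, and the gains are i.i.d. Gaussian. No angular separation is assumed. The array size tends to infinity first, and then the signal-to-noise ratio (SNR). For every sensing matrix of norm at most one, we show that the pre-log of the mutual information between the channel and the received pilots is a minimum cut over angular regions. For block-diagonal training with a fixed number of radio-frequency (RF) chains, unpermuted or randomly permuted, the cut gives an explicit threshold λ\*. The error of the oracle estimator, which knows the angles, vanishes if and only if λ ≤ λ\*. With unknown angles the threshold is λ\*/2 for two arrays and 2λ\*/3 for one. Above it, no estimator has an error that decays as a power of the SNR. Below it, the error vanishes provided that known random phases are applied to the RF chains; the estimator used is not computationally efficient. Random permutation never lowers the threshold, and it can multiply it by nearly the inverse of the compression ratio. With one array and a full-spark baseband matrix, it is minimax among block designs over rearrangements of the angular density.**

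***Index Terms*— Channel estimation, hybrid RF/baseband processing, information dimension, millimeter wave communication, random permutation.**

## I. Introduction

A hybrid transceiver reaches a large antenna array through a few RF chains. When its RF stage is a DFT beamformer, each pilot can combine only as many beams as there are chains. The sensing matrix is then block diagonal in the beam domain, and it is far from the i.i.d. matrices of compressed sensing (CS).

Lee, Gil, and Lee [1] designed pilots for this architecture by minimizing the total coherence. They also found that randomly permuting the RF beams lowers the error of their estimator by about 10 dB in one experiment. Their criterion does not account for this, since they report the same total coherence before and after the permutation. Two questions follow. How many paths can such training estimate? How does the answer depend on the assignment of beams to blocks?

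The theories known to us do not answer these questions. For on-grid i.i.d. signals and unconstrained matrices, Wu and Verdú [2] identified the optimal measurement rate with the information dimension. Block-diagonal matrices were studied for signals sparse in a fixed basis in [3], [4], and Kronecker training in [5]. Off-grid guarantees such as [6] assume separated angles and lose logarithmic factors. Generic identifiability [7], and the conversion of Jacobian ranks into pre-logs in [8], concern arrays of fixed size and give no control of the conditioning as the array grows. Random Vandermonde matrices [9], [10] describe the case without compression.

With a fixed number of RF chains, the number of pilots in [1] is proportional to the number $n$ of channel coefficients. We therefore let the number of paths be $L=\lfloor\lambda n\rfloor$, which for two arrays is beyond the range assumed in [1]. The angles are i.i.d. with a bounded density $p$ and the gains are Gaussian. All limits take $n\to\infty$ first and the noise to zero afterwards. The contributions are as follows.

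- We prove a cut-set law for every sensing matrix of norm at most one (Theorem 1). The pre-log of the information in the pilots is the minimum, over angular regions, of the numerical rank of the beams inside the region plus the number of complex path parameters outside it.
- We evaluate the cut for block designs and obtain sharp thresholds for known and unknown angles (Theorems 2 and 3). Achievability with unknown angles uses random phases on the RF chains. Without permutation the threshold is set by the peak of $p$. With permutation it is set by the expected rank of a random set of baseband columns.
- We quantify the gain of random permutation, and prove its minimax optimality for one array and a full-spark baseband matrix (Theorem 4).

Leakage from off-grid paths is usually treated as a defect [11]. Here it is what makes the thresholds positive: the same training has an error floor at every $\lambda>0$ for uniformly distributed on-grid paths.

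The cut has the form of the Rado–Lovász formula for generic vectors in given subspaces [12], and the local count is Landau's density principle [13]. The work lies in proving such a formula for steering vectors and their derivatives, with singular values bounded below independently of the array size. We also borrow the greedy rule for submodular functions [14], scale-by-scale linearization of entropy [15], and the pruning of a list by a random hash [16].

Section II gives the system model, and Section III defines the cut. Section IV proves the cut-set law. Section V applies it to pilot design, Section VI gives numerical values, and Section VII concludes.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\mathrm{rk}_\varepsilon(\mathbf A)$ is the number of singular values of $\mathbf A$ above $\varepsilon$. $\mathbf A_{\mathcal E}$ consists of the columns with indices in $\mathcal E$. $[\mathbf u]_\tau$ is the integer part of $\mathbf u/\tau$, taken in each real coordinate. $H$, $h$, and $I$ denote entropy, differential entropy, and mutual information. Constants in $O(\cdot)$ depend only on $\lambda$ and $\|p\|_\infty$, and in Section V also on the baseband matrices.

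## II. System Model

### A. Signal Model for Open-Loop Training

An $N$-element uniform linear array is used at both ends ($d=2$), or at one end with a single antenna at the other ($d=1$). Put $n=N^d$. Let $\mathbf x\in\mathbb C^n$ be the channel in the DFT basis. Its indices $j\in\{0,\dots,N-1\}^d$ are called beams. Training gives

$$\mathbf y=\mathbf Q\mathbf x+\sigma\mathbf z,\qquad \mathbf z\sim\mathcal{CN}(0,\mathbf I).\tag{1}$$

Throughout, $\mathbf Q$ has at most $n$ rows and $\|\mathbf Q\|\le1$.

A *block design* has $K$ RF chains, where $K$ is fixed and divides $N$, and

$$\mathbf Q=\bigotimes_{k=1}^d(\mathbf I_{N/K}\otimes\mathbf C_k)\boldsymbol\Pi_k .\tag{2}$$

Each $\mathbf C_k$ is a fixed $r\times K$ matrix with orthonormal rows and no zero column, and $1\le r<K$. The permutation matrices $\boldsymbol\Pi_k$ are either identities (*unpermuted*) or independent and uniformly random (*permuted*). The designs of [1] use the first $r$ rows of a DFT matrix, up to conjugation and a unitary factor on the left.

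After reordering, $\mathbf Q$ is block diagonal, with blocks $\boldsymbol\Phi=\bigotimes_k\mathbf C_k$ of $K^d$ beams each. It uses $\delta n$ measurements, where $\delta=(r/K)^d$.

The design is *dithered* if the columns of each $\mathbf C_k$ are multiplied by i.i.d. uniform phases, drawn afresh for each block. Different blocks are sounded in different time slots, so this needs no additional pilots or hardware. The receiver knows the design, and all information quantities are conditioned on it.

### B. Channel Model

For $t\in\mathbb R^d$, let $\mathbf b(t)$ be the DFT coordinates of the steering vector with entries $n^{-1/2}e^{-2\pi i\,m\cdot t/N}$, $m\in\{0,\dots,N-1\}^d$. Thus $t$ is a direction measured in beamwidths. We have

$$\mathbf b(j)=\mathbf e_j,\qquad \mathbf b(t+u)=e^{u\cdot\mathbf M}\mathbf b(t),\qquad \int_{[0,N)^d}\mathbf b\mathbf b^H\,dt=\mathbf I,\tag{3}$$

where $\mathbf M_1,\dots,\mathbf M_d$ are commuting skew-Hermitian matrices of norm at most $2\pi$. The channel is

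$$\mathbf x=\sum_{l=1}^L\alpha_l\mathbf b(t_l),\qquad L=\lfloor\lambda n\rfloor .\tag{4}$$

The points $t_l/N$ are i.i.d. with a bounded density $p$ on $[0,1)^d$. The gains $\alpha_l$ are i.i.d. $\mathcal{CN}(0,1)$ and independent of the points. The vector $\theta\in\mathbb R^{(2+d)L}$ collects the gains and the points.

### C. Oracle and Blind Estimators

The *oracle* estimator knows the $t_l$. The *blind* estimator knows only their distribution. The number of unknown complex parameters per path is $\kappa=1$ for the oracle and $\kappa=1+d/2$ in the blind case. Let $I_\kappa(\sigma)$ denote $I(\mathbf x;\mathbf y\mid t_1,\dots,t_L)$ and $I(\mathbf x;\mathbf y)$, respectively.

The normalized mean square error (NMSE) is the minimum of $\mathbb E\|\hat{\mathbf x}-\mathbf x\|^2/L$. For $a>0$, let $e_a$ be the minimum over blind estimators of the expected fraction of beams with $|\hat x_j-x_j|>\sigma^a$.

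We say that a quantity *tends to* $c$ if its upper and lower limits as $N\to\infty$ both converge to $c$ as $\sigma\to0$. The limit of $I_\kappa(\sigma)/(n\log\sigma^{-2})$ is the *pre-log*.

## III. Cut-Set Formulation

### A. Problem Formulation

For an integer $w$, divide $[0,N)^d$ into *$w$-cells*, the products of intervals $[iw,(i+1)w)\cap[0,N)$. A cell is *full* if its volume is $w^d$. Write $P(\mathcal E)=\Pr\{t_l\in\mathcal E\}$, and define

$$\Gamma_\kappa(\varepsilon,w)=\frac1n\min_{\mathcal E}\big\{\mathrm{rk}_\varepsilon(\mathbf Q_{\mathcal E})+\kappa L\,P(\mathcal E^c)\big\},\tag{5}$$

where $\mathcal E$ ranges over unions of $w$-cells. The paths inside $\mathcal E$ are seen mainly through the beams of $\mathcal E$. Each path outside contributes at most $\kappa$ dimensions. We shall show that these are the only limits on the pre-log.

### B. Quantization

*Lemma 1:* Let $0<\tau\le1$.

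(a) If $\mathbf u,\mathbf u'$ have dimension $O(n)$ and $\mathbb E\|\mathbf u-\mathbf u'\|^2=O(n\tau^2)$, then $H([\mathbf u]_\tau\mid[\mathbf u']_\tau)=O(n)$.

(b) If $V$ is a function of $\theta$, then $I(\theta;\mathbf y\mid V)=H([\mathbf Q\mathbf x]_\sigma\mid V)+O(n)$.

(c) Let $1/\tau$ be an integer, let $\bar\theta=\tau[\theta]_\tau$, and let $\mathbf x'$ be the real Jacobian of (4). Then

$$\mathbb E\|\mathbf x(\theta)-\mathbf x(\bar\theta)\|^2+\mathbb E\|\mathbf x'(\theta)-\mathbf x'(\bar\theta)\|_F^2=O(n\tau^2),$$

$$\mathbb E\|\mathbf x(\theta)-\mathbf x(\bar\theta)-\mathbf x'(\bar\theta)(\theta-\bar\theta)\|^2=O(n\tau^4).$$

The same bounds hold for the sum over any subset of the paths.

*Proof:* An integer vector with dimension $O(n)$ and second moment $O(n)$ has entropy $O(n)$. This gives (a).

For (b), $H([\mathbf Q\mathbf x]_\sigma\mid\mathbf y)=O(n)$ by (a). The capacity bound for the Gaussian channel gives $I(\theta;\mathbf y\mid[\mathbf Q\mathbf x]_\sigma,V)=O(n)$. The chain rule combines the two.

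For (c), write $t_l=j_l+o_l$ with $j_l$ a beam and $o_l\in[0,1)^d$. Quantization preserves $j_l$. By (3),

$$\mathbf x(\theta)=\sum_{\nu\in\mathbb N^d}\frac{\mathbf M^\nu}{\nu!}\sum_l\alpha_lo_l^\nu\mathbf e_{j_l}.$$

Between $\bar\theta$ and $\theta$, the first two derivatives of $\alpha_lo_l^\nu$ are $O((1+|\nu|)^2(1+|\alpha_l|))$. The two errors in $\mathbf x$ are therefore $O(\tau\Xi)$ and $O(\tau^2\Xi)$, where $\Xi^2=\sum_j\big(\sum_{l:j_l=j}(1+|\alpha_l|)\big)^2$. Since $p$ is bounded, $\mathbb E\,\Xi^2=O(n)$. Finally, each Jacobian column of path $l$ changes by $O(\tau(1+|\alpha_l|))$. □

## IV. Analysis on Mutual Information

### A. Lower-Bound Analysis

Let $\mathbf B(t)=[\mathbf b(t),\partial_1\mathbf b(t),\dots,\partial_d\mathbf b(t)]$. We first show that a linear map which keeps some of the energy of a large cell also keeps these $d+1$ vectors independent at most points of the cell.

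*Lemma 2:* Let $\rho,\eta\in(0,1)$ and $w>71/\rho$. There is $c=c(\rho,\eta,w)\in(0,1)$ such that the following holds for all $N\ge w$. If $\|\mathbf T\|\le1$ and a full $w$-cell $\mathcal C$ satisfies $\sum_{j\in\mathcal C}\|\mathbf T\mathbf e_j\|^2\ge\rho w^d$, then

$$\|\mathbf T\mathbf b(t)\|^2\ge c,\qquad\det\big(\mathbf B(t)^H\mathbf T^H\mathbf T\mathbf B(t)\big)\ge c$$

for all $t\in\mathcal C$ outside a set of measure at most $\eta w^d$.

*Proof:* By Hadamard's inequality it suffices to treat the determinant. Suppose that the claim fails along a sequence with $c\to0$. By (3) we may place the corner of $\mathcal C$ at the origin. Write $\mathbf T\mathbf b(u)=\sum_\nu u^\nu f_\nu/\nu!$, where $\|f_\nu\|\le(2\pi)^{|\nu|}$.

Along a subsequence, all inner products of the $f_\nu$ converge. The limits are inner products of vectors in a Hilbert space, and these vectors define an entire function $f$ on $\mathbb C^d$. Inner products of values and derivatives converge locally uniformly. Hence:

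1. $\|\partial^\nu f(t)\|\le(2\pi)^{|\nu|}$ for real $t$.
2. The Gram matrix of the vectors $f(j)$, $j\in\mathcal C$, has norm at most one and trace at least $\rho w^d$.
3. The vectors $f,\partial_1f,\dots,\partial_df$ are dependent on a real set of positive measure. By analyticity of their minors, they are dependent everywhere.

Choose a continuous linear functional $\ell$ with $\ell(f)\not\equiv0$, and put $\varphi=f/\ell(f)$. Since $\ell(\varphi)=1$ and $\ell(\partial_k\varphi)=0$, property 3 shows that the differential of $\varphi$ has rank at most $d-1$. If it vanishes identically, then $f$ takes values in a line. The trace in property 2 is then at most one, a contradiction.

Otherwise $d=2$. There are a real $t_0\in\mathcal C$ with $\ell(f(t_0))\ne0$ and a functional $\ell'$ such that $\psi=\ell'(\varphi)$ has nonzero differential at $t_0$. Complete $\psi$ to local holomorphic coordinates $(\psi,\psi')$. The derivative $\partial_{\psi'}\varphi$ is a multiple of $\partial_\psi\varphi$, and applying $\ell'$ shows that the multiple is zero. Thus $f=\ell(f)\,\chi(\psi)$ near $t_0$, for a holomorphic curve $\chi$.

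All derivatives of $f$ at $t_0$ of order below $m$ therefore lie in a space $\mathcal V$ of dimension at most $m$. Take $m=70w$. By property 1 and Taylor's formula, each $f(j)$ with $j\in\mathcal C$ is within $(4\pi w)^m/m!\le2^{-m}$ of $\mathcal V$. The trace in property 2 is then at most $m+w^24^{-m}\le71w<\rho w^2$, again a contradiction. □

The next lemma is the main step. For each path, fix in advance either $\mathbf B_l=\mathbf b(t_l)$ or $\mathbf B_l=\mathbf B(t_l)$. Suppose that $\mathbf A=[\mathbf B_1,\dots,\mathbf B_L]$ has $\kappa L+O(1)$ columns.

*Lemma 3:* Given $\varepsilon,w,\eta$, there is $\varepsilon'>0$ such that, for all large $N$ and every $\mathbf Q$,

$$\mathbb E\,\mathrm{rk}_{\varepsilon'}(\mathbf Q\mathbf A)\ge n\big(\Gamma_\kappa(\varepsilon,w)-\eta\big).$$

*Proof:* We may assume $\varepsilon<1$ and $\eta\le1/20$, and it suffices to obtain an error $O(\eta)$. Put

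$$\mathbf G=\mathbf Q\mathbf A\mathbf A^H\mathbf Q^H,\qquad \mathbf R_s=(\mathbf I+s\mathbf G)^{-1},\qquad q_s(j)=\mathbb E\,\mathbf e_j^H\mathbf Q^H\mathbf R_s\mathbf Q\mathbf e_j .$$

The number $q_s(j)\in[0,1]$ is deterministic and nonincreasing in $s$. It measures the part of beam $j$ that the paths do not span.

*Step 1: Choice of scales.* Let $m=\lceil1/\eta\rceil$ and $\rho_1=1/2$. For $k=1,\dots,m$, choose a multiple $w_k\ge\eta^{-3}\rho_k^{-2}$ of $w$, and set

$$c_k=c(\eta\rho_k/4,\eta,w_k),\qquad s_k=\big(e/(c_k\varepsilon)\big)^{1/\eta},\qquad\rho_{k+1}=\eta^2\rho_k/s_k .$$

Let $s_*=\max_ks_k$. By telescoping, one of the numbers $S=(3s_*)^i$, $0\le i<\lceil1/(\eta\rho_m)\rceil$, satisfies

$$\sum_j\big(q_S(j)-q_{S'}(j)\big)\le\eta\rho_mn,\qquad S'=3s_*S .$$

Next choose $k\le m$ such that at most $\eta n$ beams have $q_S(j)\in(\rho_{k+1},\rho_k]$. Write $s=s_k$, and define

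$$\mathcal Z=\{j:q_S(j)\le\rho_{k+1}\},\qquad\mathcal U=\{j:q_{S'}(j)\ge\rho_k/2\}.$$

At most $3\eta n$ beams lie in neither set.

Call a $w_k$-cell *open* if it is full and contains at least $\eta w_k^d$ beams of $\mathcal U$. Let $\mathcal E$ be the union of the other $w_k$-cells. It is a deterministic union of $w$-cells. For large $N$ it contains at most $5\eta n$ beams outside $\mathcal Z$, so

$$\mathrm{rk}_\varepsilon(\mathbf Q_{\mathcal Z})\ge\mathrm{rk}_\varepsilon(\mathbf Q_{\mathcal E})-5\eta n.\tag{6}$$

*Step 2: Adjoining the beams of $\mathcal Z$ changes little.* Put $\tilde{\mathbf G}=\mathbf G+\mathbf Q_{\mathcal Z}\mathbf Q_{\mathcal Z}^H$ and $\tilde{\mathbf R}=(\mathbf I+s\tilde{\mathbf G})^{-1}$. Split $\mathbf Q_{\mathcal Z}=(\mathbf I-\mathbf R_S)\mathbf Q_{\mathcal Z}+\mathbf R_S\mathbf Q_{\mathcal Z}$. Since $(\mathbf I-\mathbf R_S)^2\preceq S\mathbf G$,

$$\mathbf Q_{\mathcal Z}\mathbf Q_{\mathcal Z}^H\preceq2S\mathbf G+2\mathbf Y,\qquad\mathbf Y=\mathbf R_S\mathbf Q_{\mathcal Z}\mathbf Q_{\mathcal Z}^H\mathbf R_S,$$

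and $\mathbb E\,\mathrm{Tr}\,\mathbf Y\le\rho_{k+1}n$. Hence $\mathbf I+s\tilde{\mathbf G}\preceq\mathbf R_{S'}^{-1}+2s\mathbf Y$. Inverting gives

$$\tilde{\mathbf R}\succeq\mathbf R_{S'}-\mathbf Y',\qquad \mathbf Y'=2s\mathbf R_{S'}\mathbf Y\mathbf R_{S'},\qquad\mathbb E\,\mathrm{Tr}\,\mathbf Y'\le2\eta^2\rho_kn.\tag{7}$$

*Step 3: Most open cells keep some energy.* Put $v=\eta\rho_kw_k^d/8$. For an open cell $\mathcal C$, the sum $X_{\mathcal C}=\sum_{j\in\mathcal C}\mathbf e_j^H\mathbf Q^H\mathbf R_{S'}\mathbf Q\mathbf e_j$ has mean at least $4v$.

Resampling one path changes $\mathbf R_{S'}$ by a matrix of rank at most six and norm at most one. The absolute changes of the $X_{\mathcal C}$ therefore sum to at most six. The Efron–Stein inequality [17] bounds the variance of a function of independent variables by half the sum of its mean squared changes under resampling. It gives $\sum_{\mathcal C}\mathrm{Var}\,X_{\mathcal C}\le18L$.

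The expected number of open cells with $X_{\mathcal C}<3v$ is thus at most $18L/v^2=O(\eta n/w_k^d)$. By (7), the expected number in which $\mathbf Y'$ contributes more than $v$ is at most $16\eta n/w_k^d$. So, apart from cells of expected total volume $O(\eta n)$, every open cell satisfies

$$\sum_{j\in\mathcal C}\|\tilde{\mathbf R}^{1/2}\mathbf Q\mathbf e_j\|^2\ge2v=(\eta\rho_k/4)\,w_k^d.\tag{8}$$

*Step 4: Counting dimensions.* Let $\tilde{\mathbf R}_l$ be $\tilde{\mathbf R}$ with path $l$ omitted. It dominates $\tilde{\mathbf R}$, so Step 3 applies to it as well. It is also independent of $t_l$, whose density is $O(1/n)$. Lemma 2 with $\mathbf T=\tilde{\mathbf R}_l^{1/2}\mathbf Q$ gives

$$\Pr\{\det(\mathbf B_l^H\mathbf Q^H\tilde{\mathbf R}_l\mathbf Q\mathbf B_l)\ge c_k\}\ge P(\mathcal E^c)-O(\eta).$$

Build $\tilde{\mathbf G}$ by starting from $\mathbf Q_{\mathcal Z}\mathbf Q_{\mathcal Z}^H$ and adding the paths one at a time. The inverse matrix just before path $l$ is added dominates $\tilde{\mathbf R}_l$. Therefore

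$$\log\det(\mathbf I+s\tilde{\mathbf G})\ge\mathrm{rk}_\varepsilon(\mathbf Q_{\mathcal Z})\log(s\varepsilon^2)+\sum_l\log\det(\mathbf I+s\mathbf B_l^H\mathbf Q^H\tilde{\mathbf R}_l\mathbf Q\mathbf B_l).$$

Each term of the sum is nonnegative. By (6) and the choice of $s$, the expectation of the right side is at least $n(\Gamma_\kappa(\varepsilon,w)-O(\eta))\log s$.

In the other direction, for $u\ge0$ and $s\ge1$,

$$\log(1+su)\le u+\frac{su}{1+su}\log s.\tag{9}$$

Since $\mathrm{Tr}\,\tilde{\mathbf G}=O(n)$ and $\log s\ge1/\eta$, it follows that $\mathbb E\,\mathrm{Tr}(\mathbf I-\tilde{\mathbf R})\ge n(\Gamma_\kappa(\varepsilon,w)-O(\eta))$. Finally, (7) gives

$$\mathrm{Tr}(\mathbf I-\tilde{\mathbf R})\le\mathrm{rk}_{\varepsilon'}(\mathbf Q\mathbf A)+nS'\varepsilon'^2+\mathrm{Tr}\,\mathbf Y'.$$

The possible values of $S'$ form a finite set that does not depend on $N$ or $\mathbf Q$. Choose $\varepsilon'$ with $S'\varepsilon'^2\le\eta$ for all of them. □

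In the blind case the angles are real parameters, while Lemma 3 concerns complex spans. The random phases of the gains connect the two. In the next two lemmas, $\kappa=1+d/2$ and $\mathbf J=\mathbf Q\mathbf x'(\theta)$ is regarded as a real matrix.

*Lemma 4:* Given $\varepsilon,w,\eta$, for all large $s$ and $N$ and every $\mathbf Q$,

$$\mathbb E\log\det(\mathbf I+s\mathbf J^T\mathbf J)\ge2n\big(\Gamma_\kappa(\varepsilon,w)-\eta\big)\log s.$$

*Proof:* Replace each column $\mathbf u$ of $\mathbf J$ by the stacked vector $(\mathbf u,\mathbf u^*)/\sqrt2$. This preserves the Gram matrix. Put $\mathbf u_l=\mathbf Q\mathbf b(t_l)$ and $\mathbf u_{lk}=\mathbf Q\partial_k\mathbf b(t_l)$. Unitary column operations turn the columns of path $l$ into $(\mathbf u_l,0)$, $(0,\mathbf u_l^*)$, and, for $k=1,\dots,d$,

$$\tfrac{|\alpha_l|}{\sqrt2}(\mathbf u_{lk},\,\omega_l\mathbf u_{lk}^*)\quad(l\text{ even}),\qquad\tfrac{|\alpha_l|}{\sqrt2}(\omega_l\mathbf u_{lk},\,\mathbf u_{lk}^*)\quad(l\text{ odd}).$$

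Here $\omega_l=\alpha_l^*/\alpha_l$ for even $l$, and $\omega_l$ is its reciprocal for odd $l$. The $\omega_l$ are independent and uniform on the unit circle, and independent of the moduli and the angles.

By the Cauchy–Binet formula, the determinant is a sum of squared moduli of polynomials in the $\omega_l$. Its logarithm is subharmonic in each $\omega_l$. Its average is therefore at least its value at $\omega_1=\dots=\omega_L=0$.

At that point the matrix has two diagonal blocks. Up to conjugation and column scaling, each is a matrix $\mathbf Q\mathbf A$ in which half of the paths carry derivatives, so it has $\kappa L+O(1)$ columns. Delete the derivative columns with $|\alpha_l|^2<\eta$, whose expected number is $O(\eta n)$. By Lemma 3, each block then has on average at least $n(\Gamma_\kappa(\varepsilon,w)-O(\eta))$ singular values above $\varepsilon'\sqrt{\eta/2}$. Take $s$ large and rescale $\eta$. □

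*Lemma 5:* Given $\varepsilon,w,\eta$, let $1/\tau$ be a large integer, let $k\ge1$, and put $\sigma=\tau^{2^k}$. For all large $N$ and every $\mathbf Q$,

$$I(\theta;\mathbf y\mid[\theta]_\tau)\ge n\big(\Gamma_\kappa(\varepsilon,w)-\eta\big)\log(\tau^2/\sigma^2)-O(kn).$$

*Proof:* Put $\mathbf u=\mathbf Q\mathbf x$. We show that

$$H([\mathbf u]_{\tau^2}\mid[\mathbf u]_\tau,[\theta]_\tau)\ge n\big(\Gamma_\kappa(\varepsilon,w)-\eta\big)\log\tau^{-2}-O(n).\tag{10}$$

Write $\theta=\bar\theta+\tau\xi$ and $\bar{\mathbf J}=\mathbf Q\mathbf x'(\bar\theta)$. By Lemma 1(a) and (c), both $H([\mathbf u]_\tau\mid\bar\theta)$ and $H([\bar{\mathbf J}\xi]_\tau\mid[\mathbf u]_{\tau^2},\bar\theta)$ are $O(n)$. The left side of (10) is thus at least

$$H([\bar{\mathbf J}\xi]_\tau\mid\bar\theta)-O(n)=h(\xi\mid\bar\theta)-h(\xi\mid\bar\theta,[\bar{\mathbf J}\xi]_\tau)-O(n).$$

We have $h(t_l)\ge\log(n/\|p\|_\infty)$ and $H([t_l]_\tau)\le\log(n\tau^{-d})$. Each quantized gain has entropy at most $\log\tau^{-2}+O(1)$. Hence

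$$h(\xi\mid\bar\theta)=h(\theta)-H(\bar\theta)+(2+d)L\log(1/\tau)\ge-O(n).$$

Given $\bar\theta$ and $[\bar{\mathbf J}\xi]_\tau$, any two possible values of $\xi$ differ by a vector $\mathbf v$ with $\|\mathbf v\|^2+\tau^{-2}\|\bar{\mathbf J}\mathbf v\|^2=O(n)$. A ball of radius $R$ has volume at most $e^{\pi R^2}$ in every dimension. Therefore

$$h(\xi\mid\bar\theta,[\bar{\mathbf J}\xi]_\tau)\le O(n)-\tfrac12\mathbb E\log\det(\mathbf I+\tau^{-2}\bar{\mathbf J}^T\bar{\mathbf J}).$$

With $\boldsymbol\Delta=\mathbf J-\bar{\mathbf J}$, we have $\mathbf J^T\mathbf J\preceq2\bar{\mathbf J}^T\bar{\mathbf J}+2\boldsymbol\Delta^T\boldsymbol\Delta$. By Lemma 1(c), replacing $\bar{\mathbf J}$ by $\mathbf J$ in the log-determinant costs $O(n)$. Lemma 4 now gives (10).

Apply (10) at the scales $\tau,\tau^2,\dots,\tau^{2^{k-1}}$. Conditioning on the coarser variable $[\theta]_\tau$ can only increase each left side. The chain rule bounds $H([\mathbf u]_\sigma\mid[\theta]_\tau)$ below by their sum, and Lemma 1(b) completes the proof. □

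### B. Upper-Bound Analysis

*Lemma 6:* For both values of $\kappa$, if $0<\sigma<1/2$ and $N\ge w\ge\sigma^{-4}$, then

$$I_\kappa(\sigma)\le n\Gamma_\kappa(\sigma,w)\log\sigma^{-2}+O(n).$$

*Proof:* Fix a union $\mathcal E$ of $w$-cells. Split $\mathbf x=\mathbf x_{\rm in}+\mathbf x_{\rm out}$ according to whether $t_l\in\mathcal E$. By Lemma 1(a) and (b), it suffices to describe $\mathbf Q\mathbf x$ with mean square error $O(n\sigma^2)$ and to bound the entropy of the description.

On each axis, the Dirichlet kernel is at most $1/(2u)$ at circular distance $u$. A path at distance at least $\sqrt w$ from the boundary of its cell thus leaks energy $O(w^{-1/2})$ out of the cell. A path is closer to the boundary with probability $O(w^{-1/2})$. Hence the expected energy of $\mathbf x_{\rm in}$ outside $\mathcal E$ is $O(n\sigma^2)$.

It follows that $\mathbf Q\mathbf x_{\rm in}$ is within mean square distance $O(n\sigma^2)$ of the span of the $\mathrm{rk}_\sigma(\mathbf Q_{\mathcal E})$ leading left singular vectors of $\mathbf Q_{\mathcal E}$. Its quantized coordinates in this span have entropy at most $\mathrm{rk}_\sigma(\mathbf Q_{\mathcal E})\log\sigma^{-2}+O(n)$.

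To describe $\mathbf x_{\rm out}$, give the number of paths in each unit cell, which costs at most $(n+L)\log2$. Then list the paths in order of their cells. Give the integer parts of their gains, which cost $O(n)$, and their remaining unknown digits to precision $1/\lceil1/\sigma\rceil$. These digits cost $\kappa\log\sigma^{-2}+O(1)$ per path. By Lemma 1(c), the precision suffices. □

Combining Lemmas 3–6 gives the cut-set law.

*Theorem 1:* Assume the model of Section II, with $\kappa\in\{1,1+d/2\}$. Given $\varepsilon,w,\eta$, for every small enough $\sigma$, all large $N$, and every $\mathbf Q$,

$$I_\kappa(\sigma)\ge n\big(\Gamma_\kappa(\varepsilon,w)-\eta\big)\log\sigma^{-2}.\tag{11}$$

Consequently, for every sequence of sensing matrices,

$$\lim_{\sigma\to0}\liminf_{N\to\infty}\frac{I_\kappa(\sigma)}{n\log\sigma^{-2}}=\sup_{\varepsilon,w}\liminf_{N\to\infty}\Gamma_\kappa(\varepsilon,w).\tag{12}$$

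The same identity holds with both lower limits replaced by upper limits.

*Proof:* For $\kappa=1$, take $\mathbf B_l=\mathbf b(t_l)$. Then

$$I_1(\sigma)=\mathbb E\log\det(\mathbf I+\sigma^{-2}\mathbf G)\ge\mathbb E\,\mathrm{rk}_{\varepsilon'}(\mathbf Q\mathbf A)\log(\varepsilon'^2/\sigma^2),$$

and Lemma 3 applies.

In the blind case, $I(\mathbf x;\mathbf y)\ge I(\theta;\mathbf y\mid[\theta]_\tau)$, and mutual information increases as the noise decreases. Apply Lemma 5 with $2^{-k}\le\eta$ and $1/\tau=\lfloor\sigma^{-2^{-k}}\rfloor$, and rescale $\eta$. This proves (11). Together with Lemma 6, it gives (12). □

## V. Pilot Beam Pattern Design

### A. Pre-Log of Block Designs

For a measurable $\mathcal F\subset[0,1)^d$, write $p(\mathcal F)=\int_{\mathcal F}p$ and define

$$g(\mathcal F)=K^{-d}\,\mathbb E\,\mathrm{rank}\,\boldsymbol\Phi_{\mathcal S},\qquad\mathcal S=\{i\in\{1,\dots,K\}^d:(U_{1,i_1},\dots,U_{d,i_d})\in\mathcal F\}.\tag{13}$$

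The $U_{k,i}$ are uniform on $[0,1)$ and represent the directions of the beams in a typical block. For the permuted design they are independent. For the unpermuted design $U_{k,1}=\dots=U_{k,K}$, so that $g(\mathcal F)=\delta|\mathcal F|$. Put

$$D(\mu)=\inf_{\mathcal F}\{g(\mathcal F)+\mu p(\mathcal F^c)\},\qquad D_{\rm full}(\mu)=\int\min(1,\mu p).\tag{14}$$

Full training, $\mathbf Q=\mathbf I$, is the case $K=r=1$ of (13), and it gives $D=D_{\rm full}$. Lemma 7 and Theorem 2 include this case.

We also allow each block to be retained independently with probability $\vartheta\in(0,1]$. Then $g$ is replaced by $\vartheta g$ in (14).

*Lemma 7:* For either block design, dithered or not, $\limsup_N\mathbb E\,\Gamma_\kappa(\varepsilon,w)\le D(\kappa\lambda)$ for all $\varepsilon$ and $w$. For all small enough $\varepsilon$,

$$\liminf_{w\to\infty}\liminf_{N\to\infty}\mathbb E\,\Gamma_\kappa(\varepsilon,w)\ge D(\kappa\lambda).$$

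*Proof:* The matrix $\mathbf Q_{\mathcal E}$ is a direct sum of column submatrices of $\boldsymbol\Phi$, up to phases. Hence $\mathrm{rk}_\varepsilon(\mathbf Q_{\mathcal E})=\mathrm{rank}\,\mathbf Q_{\mathcal E}$ for all $\varepsilon$ below a fixed constant.

Divide $[0,1)^d$ into $A^d$ equal squares. If $\mathcal F$ is a union of squares and $\mathcal E$ is the union of the cells meeting $N\mathcal F$, then $\mathbb E\,\mathrm{rank}\,\mathbf Q_{\mathcal E}/n\to\vartheta g(\mathcal F)$. Such sets approximate every measurable set, and $|g(\mathcal F)-g(\mathcal F')|\le|\mathcal F\triangle\mathcal F'|$. This proves the upper bound.

The lower bound must hold for cuts that depend on the permutations. Choose $A$ so that averaging $p$ over squares changes it by at most $\eta$ in $L^1$. Fix an ordering of the squares. Let $y_u$ be the increase of $g$ when square $u$ is added to its predecessors.

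In each retained block, scan the beams in the order of their squares, breaking ties by position in the block. Mark a beam if its column is independent of those already scanned. The marked columns of $\mathbf Q$ are independent, so $\mathrm{rank}\,\mathbf Q_{\mathcal E}$ is at least the number of marked beams in $\mathcal E$, for every $\mathcal E$.

Consider a full cell inside the dilate of square $u$. We claim that its fraction of marked beams differs from $\vartheta A^dy_u$ by $O(w^{-1/2})+o(1)$ in expectation, as $N\to\infty$.

For the permuted design, attach to each index on each axis its position in its block and the intervals of length $1/A$ that contain the other $K-1$ normalized indices of that block. For the $dw$ indices of the cell, these data are asymptotically independent and uniform, and the beams of the cell lie in distinct blocks with probability $1-o(1)$. In the model (13), a block has on average $K^dy_u$ marked beams in square $u$, out of $K^dA^{-d}$. So a beam of the cell is marked with probability $\vartheta A^dy_u+o(1)$. Two beams that share no index are asymptotically independent, so the variance of the fraction is at most $d/w+o(1)$.

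For the unpermuted design, all but $O(w^{d-1})$ beams of the cell belong to blocks contained in it. Each retained block has $r^d$ marks, and $y_u=\delta A^{-d}$. This proves the claim.

Sum the deviations over all cells and over the finitely many orderings. Cells that are not full or that meet two squares contain only $o(n)$ beams. We obtain a random variable $\Delta$, with $\lim_w\limsup_N\mathbb E\Delta=0$, such that

$$\mathrm{rank}\,\mathbf Q_{\mathcal E}/n\ge\vartheta\sum_uy_uf_u-\Delta$$

for all orderings and all cuts simultaneously. Here $f_u$ is the fraction of square $u$ covered by $\mathcal E/N$.

Now order the squares by decreasing $f_u$. Let $\mathcal F_v$ be the union of those with $f_u>v$. Then

$$\sum_uy_uf_u=\int_0^1g(\mathcal F_v)\,dv,\qquad P(\mathcal E^c)\ge\int_0^1p(\mathcal F_v^c)\,dv-\eta .$$

Every cut therefore has normalized value at least $D(\kappa\lambda)-\Delta-O(\eta)-o(1)$. □

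*Theorem 2:* For either block design, dithered or not, the pre-log is $D(\kappa\lambda)$.

*Proof:* The bounds in Lemma 6 and (11) are uniform in $\mathbf Q$. Average them over the design and apply Lemma 7. □

### B. Estimation Thresholds

From now on $r<K$, and $\vartheta=1$ unless stated otherwise. Define

$$\lambda^*=\inf_{\mathcal F:\,p(\mathcal F)>0}\frac{g(\mathcal F)}{p(\mathcal F)}.\tag{15}$$

Then $D(\mu)=\mu$ exactly when $\mu\le\lambda^*$. Moreover,

$$D(\mu)<D_{\rm full}(\mu)\qquad\text{for }\mu>\lambda^*.\tag{16}$$

If $\mu p\le1$ almost everywhere, this holds because $D_{\rm full}(\mu)=\mu$. Otherwise take $\mathcal F=\{\mu p>1\}$ in (14). It suffices to see that $g(\mathcal F)<|\mathcal F|$. By Jensen's inequality, $\mathcal S$ contains a given line of $K$ positions with probability at least $|\mathcal F|^K$. These $K$ columns are dependent, while $\mathbb E|\mathcal S|=K^d|\mathcal F|$.

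*Theorem 3:* Consider either block design, and let $\kappa=1+d/2$.

(a) With or without dithering, the oracle NMSE tends to zero if $\lambda\le\lambda^*$. If $\lambda>\lambda^*$, its lower limit in $N$ is at least a positive constant independent of $\sigma$.

(b) If $\kappa\lambda<\lambda^*$ and the design is dithered, then $e_a$ tends to zero for every $a\in(0,1)$, and the blind NMSE tends to zero.

(c) If $\kappa\lambda>\lambda^*$, with or without dithering, then for every $a>0$,

$$\liminf_{\sigma\to0}\liminf_{N\to\infty}e_a\ge D_{\rm full}(\kappa\lambda)-D(\kappa\lambda)>0.$$

In particular, the lower limit in $N$ of the blind NMSE is not $O(\sigma^a)$ for any $a>0$.

*Proof of (a):* Let $\mathbf A=[\mathbf b(t_1),\dots,\mathbf b(t_L)]$. The posterior covariance of the gains is $\boldsymbol\Sigma=(\mathbf I+\sigma^{-2}\mathbf A^H\mathbf Q^H\mathbf Q\mathbf A)^{-1}$. By (9),

$$I_1(\sigma)\le L+(L-\mathbb E\,\mathrm{Tr}\,\boldsymbol\Sigma)\log\sigma^{-2}.$$

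If $\lambda\le\lambda^*$, the pre-log is $\lambda$, so $\mathbb E\,\mathrm{Tr}\,\boldsymbol\Sigma/n$ tends to zero. The channel error is

$$\mathbb E\,\mathrm{Tr}(\mathbf A\boldsymbol\Sigma\mathbf A^H)\le\big(\mathbb E\|\mathbf A^H\mathbf A\|_F^2\;\mathbb E\,\mathrm{Tr}\,\boldsymbol\Sigma\big)^{1/2}.$$

By (3), $\mathbb E\|\mathbf A^H\mathbf A\|_F^2\le L+L^2\|p\|_\infty/n=O(n)$. So the NMSE tends to zero.

Now let $\lambda>\lambda^*$ and $3\eta=D_{\rm full}(\lambda)-D(\lambda)$. Lemmas 3 and 7 for full training give an $\varepsilon'$ with $\mathbb E\,\mathrm{rk}_{\varepsilon'}(\mathbf A)\ge n(D_{\rm full}(\lambda)-\eta)$ for large $N$. For any $\sigma>0$ and $\sigma_1<\sigma$,

$$\mathbb E\,\mathrm{rk}_\sigma(\mathbf Q\mathbf A)\log(\sigma^2/\sigma_1^2)\le I_1(\sigma_1).$$

Taking $\sigma_1$ small in Theorem 2 gives $\mathbb E\,\mathrm{rk}_\sigma(\mathbf Q\mathbf A)\le n(D(\lambda)+\eta)$ for large $N$.

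There is thus a subspace of gains, of expected dimension at least $\eta n$, on which $\|\mathbf A\mathbf v\|\ge\varepsilon'\|\mathbf v\|$ and $\|\mathbf Q\mathbf A\mathbf v\|\le\sigma\|\mathbf v\|$. Reveal the component of the gains orthogonal to it. The posterior covariance on the subspace is still at least $\mathbf I/2$. The channel error is therefore at least $\eta\varepsilon'^2n/2$.

*Proof of (b):* Choose $m$ with $\kappa\lambda\le(1-1/m)\lambda^*$. Assign the blocks independently and uniformly to $m$ groups. We estimate the beams of one group at a time.

Let $\mathbf y^-$ be the pilots outside the group. By Theorem 2 with $\vartheta=1-1/m$, they have pre-log $\kappa\lambda$. Lemmas 1(b) and 6, for full training and the empty cut, give $H([\mathbf x]_\sigma)\le n\kappa\lambda\log\sigma^{-2}+O(n)$. Also $I([\mathbf x]_\sigma;\mathbf y^-)\ge I(\mathbf x;\mathbf y^-)-O(n)$, as in Lemma 1(b). Hence

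$$H([\mathbf x]_\sigma\mid\mathbf y^-)/(n\log\sigma^{-1})\ \text{ tends to zero}.$$

Fix $\eta\in(0,1)$ and put $\zeta=\eta(1-a)/8$. List the values of $\sigma[\mathbf x]_\sigma$ whose posterior probability given $\mathbf y^-$ is at least $\sigma^{\zeta n}$. The list has at most $\sigma^{-\zeta n}$ elements. By Markov's inequality, it contains the true value with probability tending to one. The list and $\mathbf x$ are jointly independent of the dither phases in the group.

Choose the list element $\hat{\mathbf x}$ that best fits the pilots of the group in least squares. Write $\mathbf Q_\beta$ for block $\beta$, and $\mathbf v_\beta$ for the restriction of $\hat{\mathbf x}-\mathbf x$ to it. With probability tending to one, the noise has norm at most $\sigma\sqrt{2n}$ and the true value has residual at most $3\sigma\sqrt n$. Then $\sum_\beta\|\mathbf Q_\beta\mathbf v_\beta\|^2\le25n\sigma^2$ over the group. All but $25n\sigma^{1-a}$ of its blocks therefore satisfy

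$$\|\mathbf Q_\beta\mathbf v_\beta\|\le\sigma^{(1+a)/2}.\tag{17}$$

Next, fix any list element and any block in which an entry of $\mathbf v_\beta$ exceeds $\sigma^a$ in modulus. Since $\boldsymbol\Phi$ has no zero column, some entry of $\mathbf Q_\beta\mathbf v_\beta$ is a multilinear polynomial in the phases with a coefficient of modulus at least a constant times $\sigma^a$. For a uniform phase $\omega$ and $c_1\ne0$,

$$\Pr\{|c_1\omega+c_2|\le u|c_1|\}\le u\qquad(0<u<1).$$

Applying this $d$ times shows that (17) has probability at most $C\sigma^{(1-a)/4}$, for a constant $C$. These events are independent across blocks. The probability that some list element satisfies (17) in at least $\eta n$ such blocks is thus at most

$$\sigma^{-\zeta n}\,2^n\big(C\sigma^{(1-a)/4}\big)^{\eta n}=\big(2C^\eta\sigma^\zeta\big)^n.$$

This vanishes as $N\to\infty$ when $\sigma$ is small.

Combine the estimates of the $m$ groups. With probability tending to one, at most $mK^d(\eta+25\sigma^{1-a})n$ beams have error above $\sigma^a$. Since $\eta$ is arbitrary, $e_a$ tends to zero.

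Given the angles, $x_j$ is Gaussian with variance $\sum_l|b_j(t_l)|^2$. By (3), $\mathbb E|x_j|^4=O(1)$. Clipping the estimates to modulus $R$ therefore gives an NMSE of $O(\sigma^{2a}+R^2e_a+R^{-2})$. Let $R\to\infty$ after the other limits.

*Proof of (c):* Put $1/\tau=\lfloor\sigma^{-a}\rfloor$, and fix $k\ge1$ with $2^ka\ge2$. For small $\sigma$, we have $\sigma_1=\tau^{2^k}\le\sigma$. Let $\mathbf y_1$ be the observation at noise level $\sigma_1$. By data processing and Lemma 1,

$$I([\mathbf x]_\tau;\mathbf y)\le I([\theta]_\tau;\mathbf y_1)+O(n)=I(\theta;\mathbf y_1)-I(\theta;\mathbf y_1\mid[\theta]_\tau)+O(n).$$

Apply Theorem 2 to the first term, and Lemmas 5 and 7 to the second. Since $k$ is fixed, the difference is at most $n(D(\kappa\lambda)+o(1))\log\tau^{-2}$, where $o(1)$ tends to zero in the sense of Section II-C. Theorem 2 for full training gives $H([\mathbf x]_\tau)=n(D_{\rm full}(\kappa\lambda)+o(1))\log\tau^{-2}$.

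Given an estimator, we can describe $[\mathbf x]_\tau$ by the following data: the set of beams with error above $\sigma^a\le\tau$, the integer parts of $\mathbf x$, the remaining digits on that set, and one of $O(1)$ values for every other beam. Hence

$$H([\mathbf x]_\tau\mid\mathbf y)\le ne_a\log\tau^{-2}+O(n).$$

Comparing the three estimates gives the bound on $e_a$, and (16) shows that it is positive. Finally, the NMSE is at least $e_a\sigma^{2a}n/L$ for every $a>0$. □

### C. Gain of Random Permutation

Use subscripts u and p for the unpermuted and permuted designs. Call $\mathbf C_k$ *full spark* if every $r$ of its columns are independent. The DFT choice of [1] has this property, by the Vandermonde determinant. Define

$$\gamma(f)=K^{-1}\,\mathbb E\min\{\mathrm{Bin}(K,f),r\}.$$

*Theorem 4:* (a) For every bounded density,

$$\lambda^*_{\rm u}=\delta/\|p\|_\infty\le\lambda^*_{\rm p}\le\min(\delta,1/\|p\|_\infty).$$

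In the remaining parts, let the baseband matrices be full spark.

(b) If $d=2$ and $p$ is uniform on $\mathcal F_1\times\mathcal F_2$, then $\lambda^*_{\rm p}=\gamma(|\mathcal F_1|)\gamma(|\mathcal F_2|)$. If $d=1$ and $p$ is any bounded density, then

$$\lambda^*_{\rm p}=\inf_{0<f\le1}\frac{\gamma(f)}{\sup_{|\mathcal F|=f}p(\mathcal F)}.\tag{18}$$

(c) Let $d=1$. Take any sequence of deterministic designs that partition the beams into blocks of size $K$ and use arbitrary block matrices of norm at most one, with at most $r$ rows per block on average. For each $\eta>0$, there is a density obtained from $p$ by permuting finitely many equal intervals under which the left side of (12) is at most $D_{\rm p}(\kappa\lambda)+\eta$. The permuted design attains $D_{\rm p}(\kappa\lambda)$ under all these densities.

*Proof:* For (a), the value of $\lambda_{\rm u}^*$ follows from $g_{\rm u}(\mathcal F)=\delta|\mathcal F|$. Fix $r^d$ independent columns of $\boldsymbol\Phi$. Each belongs to $\mathcal S$ with probability $|\mathcal F|$, so $g_{\rm p}(\mathcal F)\ge\delta|\mathcal F|$. Also $g_{\rm p}(\mathcal F)\le\min(\delta,|\mathcal F|)$.

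For (b) with $d=1$, we have $g_{\rm p}(\mathcal F)=\gamma(|\mathcal F|)$, which gives (18). For $d=2$, ranks multiply under Kronecker products, so $g_{\rm p}(\mathcal F_1\times\mathcal F_2)=\gamma(|\mathcal F_1|)\gamma(|\mathcal F_2|)$. Condition on which $U_{k,i}$ lie in $\mathcal F_k$, and choose a basis among the corresponding columns of $\boldsymbol\Phi$. Each of its points is uniform on $\mathcal F_1\times\mathcal F_2$. Hence $g_{\rm p}(\mathcal F)\ge g_{\rm p}(\mathcal F_1\times\mathcal F_2)\,p(\mathcal F)$ for every $\mathcal F$.

For (c), choose a union $\mathcal F$ of intervals of length $1/A$ that attains (14) within $\eta/2$. We may replace $A$ by any multiple. Apply one uniformly random permutation of the $A$ intervals to both $p$ and $\mathcal F$, obtaining $p'$ and $\mathcal F'$.

A fixed block has $\sum_uk_u\xi_u$ beams in $N\mathcal F'$. Here $k_u$ counts its beams in interval $u$, and $\xi_u$ indicates that this interval belongs to $\mathcal F'$. At most $K$ indicators are involved. They are within total variation $O(K^2/A)$ of independent Bernoulli variables of mean $|\mathcal F|$.

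By Jensen's inequality, replacing $k_u\xi_u$ by a sum of $k_u$ independent copies can only increase the expectation of a concave function. A block with $r_\beta$ rows thus has expected rank at most

$$\mathbb E\min\{\mathrm{Bin}(K,|\mathcal F|),r_\beta\}+O(K^3/A).$$

This is concave and nondecreasing in $r_\beta$. For large $A$ and each $N$, some permutation of the intervals therefore gives $\mathrm{rank}\,\mathbf Q_{N\mathcal F'}/n\le\gamma(|\mathcal F|)+\eta/2$. One permutation works for infinitely many $N$, and (12) gives the bound. The last assertion holds because $g_{\rm p}$ depends only on $|\mathcal F|$. □

Several consequences are worth noting.

1) *Clusters.* Since $\gamma(f)/f\to1$ as $f\to0$, the ratio $\lambda^*_{\rm p}/\lambda^*_{\rm u}$ approaches $1/\delta$ for the uniform product densities in (b) as both factors shrink. Compression then costs almost nothing in the number of paths that can be estimated.

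2) *Meeting the counting bound.* No sensing matrix with $\delta n$ rows has pre-log above $\delta$. For $d=1$ and a full-spark matrix, (18) shows that $\lambda_{\rm p}^*=\delta$ exactly when $\delta p$ is majorized by the profile $\gamma'(f)=\Pr\{\mathrm{Bin}(K-1,f)<r\}$. Without permutation, only the uniform density reaches $\delta$.

3) *Number of RF chains.* For a binomial variable $X$ with $K$ trials, $\mathbb E(\mathbb EX-X)_+\le\sqrt K/4$. Hence $\gamma(f)\ge\min(f,\delta)-1/(4\sqrt K)$ for $d=1$. With a full-spark matrix it follows that

$$D_{\rm p}(\mu)\ge\min\{\delta,D_{\rm full}(\mu)\}-\frac1{4\sqrt K}$$

for every bounded density. The minimum on the right bounds the pre-log of every design with $\delta n$ rows. In contrast, $D_{\rm u}(\mu)=\int\min(\delta,\mu p)$ does not improve with $K$ at fixed $\delta$.

4) *The grid model gives a different answer.* Suppose that the paths are instead uniformly distributed on the DFT grid. A limiting fraction $(1-e^{-\lambda})^{K^d}$ of the blocks then have a path on every beam. Each such block leaves an oracle error of at least $K^d-r^d$, whatever the permutation and the SNR. There is thus an error floor for every $\lambda>0$. With uniformly distributed continuous angles, the oracle error tends to zero for all $\lambda\le\delta$.

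## VI. Numerical Examples

The table evaluates Theorem 4 for two arrays with $K=8$ and DFT baseband matrices. The paths are uniform on a product set that occupies a fraction $f$ of each axis. The cases $r=6$ and $r=4$ correspond to the compression ratios of 24 beams out of 32 and 32 beams out of 64 used in [1]. The thresholds for unknown angles are half of those shown.

| $r$ | $f$ | $\lambda^*_{\rm u}$ | $\lambda^*_{\rm p}$ | Bound $\min(\delta,f^2)$ | Gain |
|---|---|---|---|---|---|
| 6 | 1/2 | 0.1406 | 0.2451 | 0.2500 | 1.74 |
| 6 | 1/4 | 0.0352 | 0.0625 | 0.0625 | 1.78 |
| 4 | 1/2 | 0.0625 | 0.1863 | 0.2500 | 2.98 |
| 4 | 1/4 | 0.0156 | 0.0605 | 0.0625 | 3.87 |

In three of the four cases, eight RF chains bring the permuted design within 4% of the bound. These values are limiting thresholds. They do not predict the finite-size error of orthogonal matching pursuit measured in [1].

## VII. Conclusion

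For a proportional number of i.i.d. off-grid paths with a bounded angular density and Gaussian gains, the large-array pre-log of open-loop training is a minimum cut over angular regions. For hybrid DFT training, this gives sharp estimation thresholds and the exact gain of random beam permutation.

Three questions remain open. The first is whether dithering can be removed from Theorem 3(b). The second is whether a polynomial-time blind estimator reaches the threshold. The third is the rate of convergence, for which the compactness argument in Lemma 2 gives no explicit bound.

## References

[1] J. Lee, G.-T. Gil, and Y. H. Lee, "Channel estimation via orthogonal matching pursuit for hybrid MIMO systems in millimeter wave communications," *IEEE Trans. Commun.*, vol. 64, no. 6, 2016.

[2] Y. Wu and S. Verdú, "Optimal phase transitions in compressed sensing," *IEEE Trans. Inf. Theory*, vol. 58, no. 10, 2012.

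[3] A. Eftekhari, H. L. Yap, C. J. Rozell, and M. B. Wakin, "The restricted isometry property for random block diagonal matrices," arXiv:1210.3395.

[4] H. Monajemi and D. L. Donoho, "Sparsity/undersampling tradeoffs in anisotropic undersampling, with applications in MR imaging/spectroscopy," arXiv:1702.03062.

[5] Y. Shabara, C. E. Koksal, and E. Ekici, "How long to estimate sparse MIMO channels," arXiv:2101.07287.

[6] G. Tang, B. N. Bhaskar, P. Shah, and B. Recht, "Compressed sensing off the grid," *IEEE Trans. Inf. Theory*, vol. 59, no. 11, 2013.

[7] T. Jiang, N. D. Sidiropoulos, and J. M. F. ten Berge, "Almost-sure identifiability of multidimensional harmonic retrieval," *IEEE Trans. Signal Process.*, vol. 49, no. 9, 2001.

[8] Y. Xiong, W. Zhao, F. Liu, S. Jin, and J. Zhang, "Exact degrees of freedom of spatially sparse MIMO channels without prior CSI," arXiv:2609.07926.

[9] Ø. Ryan and M. Debbah, "Asymptotic behaviour of random Vandermonde matrices with entries on the unit circle," arXiv:0802.3570.

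[10] G. H. Tucci and P. A. Whiting, "Asymptotic behavior of the maximum and minimum singular value of random Vandermonde matrices," arXiv:1202.3184.

[11] Y. Chi, L. L. Scharf, A. Pezeshki, and A. R. Calderbank, "Sensitivity to basis mismatch in compressed sensing," *IEEE Trans. Signal Process.*, vol. 59, no. 5, 2011.

[12] L. Lovász, "Flats in matroids and geometric graphs," in *Combinatorial Surveys*. Academic Press, 1977.

[13] H. J. Landau, "Necessary density conditions for sampling and interpolation of certain entire functions," *Acta Math.*, vol. 117, 1967.

[14] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*. Gordon and Breach, 1970.

[15] M. Hochman and P. Shmerkin, "Local entropy averages and projections of fractal measures," *Ann. of Math.*, vol. 175, 2012.

[16] V. Guruswami, "List decoding with side information," in *Proc. IEEE Conf. Comput. Complexity*, 2003.

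[17] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013, Theorem 3.1.
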